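# A Short Proof of Logarithmic Convergence in Policy Teaching

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In policy teaching, an interested party offers limited incentives until an agent with an unknown reward function adopts a target policy. Zhang, Parkes, and Chen state that logarithmically many rounds suffice if each guess at the reward is the centroid of the remaining candidates, or an average of uniform samples from them. We derive both statements from one volume inequality. Beyond elementary facts, the proof uses only the Brunn–Minkowski inequality. It covers the original algorithm and gives the original round count, with an explicit base for the logarithm. We must exclude one boundary value of the parameters, at which we show that the original statement is false.

**Categories and Subject Descriptors:** F.2 [Theory of Computation]

**General Terms:** Algorithms, Economics, Theory

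## 1. INTRODUCTION

A platform that pays its users to behave in a certain way seldom knows how much they value the alternatives. It can make an offer, watch the response, and try again. Since each attempt takes time, it matters how many attempts are needed.

Zhang, Parkes, and Chen [13] study this question for an agent that plans in a Markov Decision Process (MDP). Their main result (Theorems 5 and 6 of [13]) concerns an elicitation method called Algorithm 1\*. Let $n$ be the number of states, and let $\rho=R_{max}/\delta$ be the ratio of a bound on the rewards to a precision parameter. The result bounds the number of rounds by

$$T=1+\big\lceil \log_b\lceil \rho^{\,n}\rceil\big\rceil,\qquad b=\frac1{1-k},\tag{1}$$

for some $k\in(0,1/e)$. The bound is stated for exact centroids and, with arbitrarily high probability, for averages of $O(n)$ samples.

The argument outlined in [13] first shows that a wrong guess rules out a whole hypercube, and then invokes a separating hyperplane. It compares the volume of the remaining candidates with that of a second hypercube, around the true reward. The loss of volume is supplied by Grünbaum's theorem [7] for centroids, and by a theorem of Bertsimas and Vempala [3] for samples.

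Our proof simplifies this in three places.

- **The hyperplane is explicit.** Its normal is the difference between the values of two policies at one state. This replaces the hypercube elimination and the separation theorem.
- **We compare the initial candidate set with a shrunken copy of itself.** The hypercube comparison needs the second hypercube to lie in the initial set, which the limits on incentives can prevent. The copy lies there by convexity.
- **One inequality covers both strategies.** It says that a long run of failures forces the guesses to be far from the centroids on average. The sampled case then takes one use of Markov's inequality, and needs no high-probability guarantee for individual rounds.

We prove the volume estimate directly, so no result of [3], [7], or [13] is assumed.

We obtain (1) for every $\rho>1$. The choice $k=1/8$ works for all $\rho\ge2$, and any fixed $k<1/e$ works for sufficiently large $\rho$. The hypotheses of [13] allow only one further value, $\rho=1$, where we show that (1) fails for every $k$. We also show that no single $k$ works for all $\rho>1$, so "some $k$" cannot be read as "every $k$".

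### 1.1 Related work

Active indirect elicitation is due to Zhang and Parkes [12], and builds on the inverse reinforcement learning (IRL) constraints of Ng and Russell [8]. Relaxing the cuts to protect a neighborhood of the true reward is an idea of Zhang, Chen, and Parkes [11]. The paper [13] omits its proofs, so our comparison is with the outline given there. Zhang's dissertation [10] treats environment design at greater length; we have not examined its proofs.

Our tools come from neighboring areas. The shrunken copy is the standard device for analyzing the center of gravity method of Levin and Newman; see Bubeck [4, Theorem 2.1]. Using the difference between an observed and a predicted decision is familiar from apprenticeship learning [1] and online inverse optimization [2]. The closest such use is the reduction to cutting planes by Gollapudi et al. [6]. Oki and Sakaue [9] give a recent centroid method in that setting.

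Lemma 2 is known, with a better constant, from [3], and its centered case is Grünbaum's $1/e$ bound [7]. The Jensen step in our proof of it is folklore, and the second-moment calculation for a sample average follows [3]. Our contribution is to combine these ideas into a short and complete proof for policy teaching, together with the counterexample.

### 1.2 Outline

Section 2 describes the problem and the algorithm. Section 3 states and proves the theorem. Section 4 gives the counterexample, which the proof does not use.

## 2. POLICY TEACHING

The agent faces an MDP with $n$ states, finitely many actions, known transitions, and discount factor $\gamma\in(0,1)$. A reward function is a vector $R\in\mathbb R^n$. A policy $\pi$ with transition matrix $\mathbf P_\pi$ has values

$$V^\pi=\sum_{j\ge0}\gamma^j\mathbf P_\pi^jR,\qquad Q^\pi(s,a)=R(s)+\gamma\sum_{s'}P(s,a,s')V^\pi(s').$$

*Definition 1.* $IRL^\pi$ is the set of rewards under which $\pi$ is optimal. For $\epsilon>0$, its subset $IRL^\pi_\epsilon$ consists of the rewards with $Q^\pi(s,\pi(s))-Q^\pi(s,a)\ge\epsilon$ for all $s$ and all $a\neq\pi(s)$.

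*Definition 2.* Fix a target policy $\pi_T$. An incentive $\Delta\in[0,\Delta_{max}]^n$ is *admissible* if its value under $\pi_T$ from the start state is at most $D_{max}$. A reward $R$ is *teachable* if $R+\Delta\in IRL_\epsilon^{\pi_T}$ for some admissible $\Delta$.

The conditions on $(R,\Delta)$ are linear, so the teachable rewards form a convex polyhedron.

The agent's true reward $R^*$ is hidden. Offered $\Delta$, the agent displays some policy that is optimal for $R^*+\Delta$. If $R^*$ is teachable, the interested party must find an admissible incentive to which the agent responds with $\pi_T$. Otherwise it may report FAILURE.

### 2.1 The elicitation algorithm

Fix $\delta$ with $0<\delta<\epsilon(1-\gamma)/\gamma$, and let $C=[-\delta/2,\delta/2]^n$. Observing $\pi'$ in response to $\Delta$ shows that $R^*$ lies in

$$L=\{R: R+\Delta\in IRL^{\pi'}\}.$$

By Bellman optimality, $L$ is given by the inequalities $g\cdot(R+\Delta)\ge0$. Here $g$ runs over the rows of the matrices $(\mathbf P_{\pi'}-\mathbf P_a)(\mathbf I-\gamma\mathbf P_{\pi'})^{-1}$, one matrix for each action $a$. The *relaxed constraints* are

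$$g\cdot(R+\Delta)\ge-\tfrac\delta2\|g\|_1 .$$

They hold throughout $L+C$.

Algorithm 1\* maintains a polytope $B_t$ of candidate rewards. The initial set $B_1$ consists of the teachable rewards in $[-R_{max},R_{max}]^n$ that satisfy the relaxed constraints for the agent's initial policy, observed with $\Delta=0$. Round $t$ proceeds as follows.

1. If $B_t$ is empty, return FAILURE. Otherwise choose a guess $\widehat R_t\in B_t$ and any admissible $\widehat\Delta$ with $\widehat R_t+\widehat\Delta\in IRL_\epsilon^{\pi_T}$.
2. Offer $\widehat\Delta$ and observe $\pi'$. If $\pi'=\pi_T$, return $\widehat\Delta$. Otherwise the round *fails*.
3. If $\widehat R_t$ violates a relaxed constraint for this observation, add all of these constraints to obtain $B_{t+1}$.
4. If it violates none, strictly separate $\widehat R_t+C$ from $L$. That is, find $v$ and $\theta$ such that
$$v\cdot R\ \ge\ \theta\ >\ v\cdot\widehat R_t+\tfrac\delta2\|v\|_1\qquad\text{for all }R\in L.\tag{2}$$
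Slide the hyperplane toward the guess, and add $v\cdot R\ge\theta'$, where $v\cdot\widehat R_t\le\theta'\le\theta-\frac\delta2\|v\|_1$.

In [13], $\theta'$ is taken arbitrarily close to $v\cdot\widehat R_t$; we allow the whole interval. The algorithm returns FAILURE after $T$ failed rounds. (The cutoff written in [13] is $1+n\lceil\log_b\lceil\rho\rceil\rceil$, a coarser rounding that is at least $T$. Stopping later does not harm correctness.)

We use only the following property, which is immediate from steps 3 and 4 because $R^*\in L$.

> **(∗)** Every constraint added in a failed round holds on $R^*+C$. One of them has the form $v\cdot R\ge\theta'$ with $v\ne0$ and $\theta'\ge v\cdot\widehat R_t$.

## 3. LOGARITHMIC CONVERGENCE

**THEOREM 1.** *Suppose that $\|R^*\|_\infty\le R_{max}$ and $\rho=R_{max}/\delta>1$. Take any $k\in(0,1/e)$ for which*

$$\mu:=(1-k)^{\ln(4\rho)/\ln\rho}-(1-1/e)>0,$$

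*and define $T$ by (1).*

*(a) If each guess is the centroid of $B_t$, then within $T$ rounds Algorithm 1\* either returns an admissible incentive that induced $\pi_T$, or returns FAILURE and $R^*$ is not teachable.*

*(b) Let $\eta>0$. If each guess is the average of $N\ge 2n/(\mu^2\eta)$ independent uniform samples from $B_t$, the same holds with probability at least $1-\eta$.*

A suitable $k$ always exists. For $\rho\ge2$ the exponent is at most $3$, so $k=1/8$ gives $\mu>1/30$. For any $\rho>1$, the choice $k=1-(2/3)^{\ln\rho/\ln(4\rho)}$ gives $\mu=1/e-1/3>1/30$. With either choice, $\lceil1800\,n/\eta\rceil=O(n)$ samples suffice. The exponent tends to $1$ as $\rho$ grows, so every fixed $k<1/e$ is eventually allowed.

Parts (a) and (b) give Theorems 5 and 6 of [13], which make the stronger assumption $\|R^*\|_\infty\le R_{max}-\delta$. Like those theorems, ours counts rounds and takes the samples as given. Random walks for drawing them are treated in [3].

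### 3.1 An explicit cut

We first check that step 4 can always be carried out.

**LEMMA 1.** *In a failed round, let $s$ be a state with $\pi'(s)\ne\pi_T(s)$. Let $v$ be row $s$ of $\sum_{j\ge1}\gamma^j(\mathbf P_{\pi'}^j-\mathbf P_{\pi_T}^j)$. Then (2) holds with $\theta=v\cdot\widehat R_t+\epsilon$.*

*Proof.* Under any reward $R$, we have $v\cdot R=V^{\pi'}(s)-V^{\pi_T}(s)$. Hence $v\cdot(R+\widehat\Delta)\ge0$ for $R\in L$. Under $\widehat R_t+\widehat\Delta$, the target is optimal with slack $\epsilon$, so

$$V^{\pi'}(s)\le Q^{\pi_T}(s,\pi'(s))\le V^{\pi_T}(s)-\epsilon .$$

Thus $v\cdot(\widehat R_t+\widehat\Delta)\le-\epsilon$, and subtracting gives $v\cdot R\ge\theta$. Finally, $\|v\|_1\le2\gamma/(1-\gamma)$, so $\frac\delta2\|v\|_1<\epsilon$. ∎

### 3.2 The volume left by a cut

We use the Brunn–Minkowski inequality [5] in the following form. For compact convex sets $U,W\subset\mathbb R^d$ and $0<\lambda<1$,

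$$\mathrm{vol}\big((1-\lambda)U+\lambda W\big)\ge \mathrm{vol}(U)^{1-\lambda}\,\mathrm{vol}(W)^\lambda .$$

**LEMMA 2.** *Let $X$ be uniform on a convex body $K\subset\mathbb R^d$, with mean $c$ and covariance $\Sigma$. Put $r_K(z)=\|\Sigma^{-1/2}(z-c)\|_2$. For every $z$ and every $v\neq0$,*

$$\Pr[v\cdot X\ge v\cdot z]\le 1-1/e+\sqrt2\,r_K(z).$$

*Proof.* The variable $Y=v\cdot X$ has a density. Let $F$ be its distribution function and $\sigma^2$ its variance. Applying Brunn–Minkowski to the sets $K\cap\{v\cdot x\le y\}$ shows that $\ln F$ is concave, and likewise $\ln(1-F)$ is concave. Since $F(Y)$ is uniform on $(0,1)$, Jensen's inequality gives

$$\ln F(v\cdot c)\ge \mathbb E\ln F(Y)=-1.$$

Next, take any $y$ with $f=F'(y)>0$. The two concave functions lie below their tangents at $y$, whose slopes are at least $f$ in absolute value. So for $x\ge0$,

$$F(y-x)\le F(y)e^{-fx},\qquad 1-F(y+x)\le(1-F(y))e^{-fx}.$$

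Adding gives $\Pr[|Y-y|>x]\le e^{-fx}$, whence $\sigma^2\le\mathbb E(Y-y)^2\le2/f^2$. Thus $F'\le\sqrt2/\sigma$ almost everywhere. By Cauchy–Schwarz, $|v\cdot(z-c)|\le\sigma\, r_K(z)$. Therefore $F(v\cdot z)\ge1/e-\sqrt2\,r_K(z)$. ∎

### 3.3 Proof of Theorem 1

The algorithm stops within $T$ rounds, and any incentive it returns is admissible and has induced $\pi_T$. It remains to rule out FAILURE when $R^*$ is teachable. In that case $R^*\in B_1$. Consider the shrunken copy

$$B'=R^*+\frac{B_1-R^*}{4\rho}.$$

It lies in $B_1$ by convexity. It lies in $R^*+C$ because $2R_{max}/(4\rho)=\delta/2$. By (∗), it therefore lies in every $B_t$. In particular, the sets $B_t$ are nonempty and share one affine hull, of dimension $d\le n$. We take volumes, centroids, and samples within this hull.

In a failed round, the vector $v$ from (∗) satisfies $v\cdot R^*>v\cdot\widehat R_t$, because $R^*$ is interior to $R^*+C$. So $v\cdot R$ is not constant on the hull, and Lemma 2 applies there. Write $r_t=r_{B_t}(\widehat R_t)$, with $r_t=0$ for rounds that are not reached, and let $\bar r$ be the average of $r_1,\dots,r_T$. If all $T$ rounds fail, then Lemma 2 and the AM–GM inequality give

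$$(4\rho)^{-n}\le\frac{\mathrm{vol}\,B'}{\mathrm{vol}\,B_1}\le\prod_{t=1}^T\frac{\mathrm{vol}\,B_{t+1}}{\mathrm{vol}\,B_t}\le\big(1-1/e+\sqrt2\,\bar r\big)^T.\tag{3}$$

Since $T\ge n\ln\rho/\ln b$, we have

$$(4\rho)^{-n/T}\ge(1-k)^{\ln(4\rho)/\ln\rho}=1-1/e+\mu .$$

Hence $T$ failures force $\bar r\ge\mu/\sqrt2$.

(a) For centroids, $\bar r=0$, so some round succeeds.

(b) Given the past, $\Sigma^{-1/2}(\widehat R_t-c)$ is an average of $N$ independent centered vectors with identity covariance, where $c$ and $\Sigma$ belong to $B_t$. Thus $\mathbb E\,r_t^2\le n/N$ for each $t$, and $\mathbb E\,\bar r^2\le n/N$ by convexity. By Markov's inequality, all $T$ rounds fail with probability at most $2n/(N\mu^2)\le\eta$. ∎

*Remark 1.* Inequality (3) holds for any number of failed rounds. So when $R^*$ is teachable, the centroid strategy fails at most $n\log_{e/(e-1)}(4\rho)$ times.

*Remark 2.* The algorithm can be simplified as well. Replace steps 3 and 4 by the single constraint $v\cdot R\ge v\cdot\widehat R_t$, with $v$ from Lemma 1. Property (∗) still holds, and therefore so does Theorem 1.

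*Remark 3.* Lemma 1 also gives finite convergence for arbitrary guesses when the unrelaxed constraints $R\in L$ are added (Theorem 3 of [13]). By (2), every later guess lies outside $\widehat R_t+C$. The guesses are thus more than $\delta/2$ apart in the maximum norm, and only finitely many fit in the box. A teachable $R^*$ is never removed.

## 4. EXAMPLE: THE ROUND COUNT NEAR $\rho=1$

We now show that Theorem 1 must exclude $\rho=1$ and must restrict $k$ in terms of $\rho$.

**THEOREM 2.** *For every $k\in(0,1/e)$ there is $\rho_k>1$ with the following property. For each $\rho\in[1,\rho_k]$ there is an instance with $R^*$ teachable and $\|R^*\|_\infty\le R_{max}-\delta$, on which some centroid strategy fails in all of the first $T$ rounds.*

*Proof.* Put $m=1+\lceil\log_b2\rceil$, $n=11m+2$, and $\rho_k=2^{1/n}$. Then $T\le m$, so it suffices to produce $m$ failures.

*The instance.* Take $m$ disjoint copies of the six-vertex graph with arcs

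$$(p,q),\quad(p,l_1),\quad(p,l_2),\quad(h_1,q),\quad(h_2,q),$$

and one separate arc $(u,u')$. Each vertex is a state, at which action 1 leads to $u$ and action 2 leads to $u'$. For each of the $5m$ arcs $(x,y)$ in the copies, add a state at which action 1 leads to $x$ and action 2 leads to $y$. The target policy always takes action 1.

Let $R^*=0$, so that every policy is initially optimal. The agent starts with action 2 at the vertices and action 1 elsewhere. Set $\epsilon=\gamma$, $\Delta_{max}=1$, and $D_{max}=1/(1-\gamma)$, so that the admissible incentives are exactly $[0,1]^n$. Any $\delta\in(0,1)$ is allowed once $\gamma$ is small enough. We choose $\delta$ below and set $R_{max}=\rho\delta$.

Every policy in this proof takes the same action at all vertices. For such a policy, $V(x)-V(y)=R(x)-R(y)$ on every arc. Hence $R\in IRL_\epsilon^{\pi_T}$ exactly when $R(x)-R(y)\ge1$ on every arc. It follows that $R$ is teachable exactly when $R(x)\ge R(y)$ on every arc. One incentive $\Delta^\circ$ works for all such $R$: it pays $1$ at the first vertex of each arc and $0$ elsewhere. In particular, $R^*$ is teachable.

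When the agent chooses $x$ over $y$, the relaxed constraint is

$$(R+\Delta)(x)-(R+\Delta)(y)\ge-\delta.$$

On the copies, the initial relaxed constraints follow from teachability. So $B_1$ is a Cartesian product with one factor for each copy and one for the remaining coordinates.

*The centroid of one copy.* Rescale the coordinates from $[-R_{max},R_{max}]$ to $[0,1]$. The coordinates $(p,q)$ of a uniform point have density proportional to $p^2(1-q)^2$ on $\{p\ge q\}$. Without the restriction $p\ge q$, the mean of $p-q$ would be $3/4-1/4=1/2$. The restriction strictly increases it. By symmetry, $\alpha:=\mathbb Ep=1-\mathbb Eq$, and so $\alpha>3/4$. Also $\mathbb E(p-l_i)=\mathbb E(h_i-q)=\alpha/2$.

In the original scale, the centroid therefore has difference $2(2\alpha-1)R_{max}$ on the arc $(p,q)$, and difference $\alpha R_{max}$ on the other four arcs. Since $R_{max}\ge\delta$, we can fix $\delta<1$ and $\tau\in(0,1/4)$ so that these differences are at least $1+\tau$ and $3/4$, respectively.

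*The failures.* In round $t\le m$, suppose that the factor for copy $t$ is still unchanged. Offer $\Delta^\circ$, except that in copy $t$ we pay $1/2$ at $p$ and $1/2+\tau$ at $q$. The centroid plus this incentive has difference at least $1$ on every arc, so step 1 permits the offer.

The agent chooses $q$ over $p$ in copy $t$ and follows the target elsewhere, so the round fails. The resulting relaxed constraint is $R(p)-R(q)\le\delta+\tau$. The centroid violates it, so step 3 applies. All other relaxed constraints follow from teachability. Only the factor for copy $t$ changes, and the argument repeats in the next round. ∎

In this instance $R^*$ lies on the boundary of $B_1$, however large $R_{max}$ is. So the hypotheses of [13] do not ensure that a hypercube around the true reward lies in the initial set.

## 5. CONCLUSIONS

Logarithmic convergence in policy teaching rests on two facts: a failed round cuts the candidate set at or beyond the guess, and no cut removes any of a small copy of the initial set around the true reward. One volume comparison then handles both exact and sampled centroids. The argument uses only that the admissible incentives form a compact convex set, so it applies unchanged to other limits on incentives of this kind.

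## 6. REFERENCES

[1] P. Abbeel and A. Y. Ng. Apprenticeship learning via inverse reinforcement learning. In *Proc. ICML*, 2004.

[2] A. Bärmann, A. Martin, S. Pokutta, and O. Schneider. An online-learning approach to inverse optimization. arXiv:1810.12997, 2018.

[3] D. Bertsimas and S. Vempala. Solving convex programs by random walks. *Journal of the ACM*, 51(4):540–556, 2004.

[4] S. Bubeck. Convex optimization: Algorithms and complexity. *Foundations and Trends in Machine Learning*, 8(3–4):231–358, 2015.

[5] R. J. Gardner. The Brunn–Minkowski inequality. *Bulletin of the American Mathematical Society*, 39(3):355–405, 2002.

[6] S. Gollapudi, G. Guruganesh, K. Kollias, P. Manurangsi, R. Paes Leme, and J. Schneider. Contextual recommendations and low-regret cutting-plane algorithms. arXiv:2106.04819, 2021.

[7] B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific Journal of Mathematics*, 10(4):1257–1261, 1960.

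[8] A. Y. Ng and S. J. Russell. Algorithms for inverse reinforcement learning. In *Proc. ICML*, pages 663–670, 2000.

[9] T. Oki and S. Sakaue. Finite and corruption-robust regret bounds in online inverse linear optimization under M-convex action sets. arXiv:2602.01682, 2026.

[10] H. Zhang. *Computational Environment Design*. PhD thesis, Harvard University, 2012.

[11] H. Zhang, Y. Chen, and D. C. Parkes. A general approach to environment design with one agent. In *Proc. IJCAI*, pages 2002–2008, 2009.

[12] H. Zhang and D. C. Parkes. Value-based policy teaching with active indirect elicitation. In *Proc. AAAI*, 2008.

[13] H. Zhang, D. C. Parkes, and Y. Chen. Policy teaching through reward function learning. In *Proc. ACM Conference on Electronic Commerce (EC'09)*, 2009.
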